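# Decomposition bounds for standard quadratic optimization: a proof without duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic form can be bounded from below on the simplex by splitting it into two parts and minimizing each part separately. Bomze, Locatelli and Tardella proved that the best convex/edge-optimal splitting gives the copositive bound strengthened by one cut, and that this bound dominates the others in their comparison. Their argument rests on a series of semidefinite dualizations.

We give a short proof that uses no duality: splittings and copositivity certificates are converted into one another by explicit formulas. The proof applies to the cut of any triangle-free graph. It covers the convex underestimation bound under the original assumption that the matrix is nonnegative. The cut improves the copositive bound on some instance if and only if its graph is not bipartite.

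**Key Words:** standard quadratic optimization, decomposition bounds, copositive matrices, maximum clique.

## 1 Introduction

Given a symmetric $n\times n$ matrix $Q$, the standard quadratic optimization problem asks for
$$\ell_Q=\min\{x^\top Qx: x\in\Delta\},\qquad \Delta=\{x\in\mathbb R^n_+: e^\top x=1\},$$
where $e$ is the all-ones vector. The problem contains the maximum clique problem [11], so tractable lower bounds are of interest.

Bomze, Locatelli and Tardella [7, 8] compared a number of such bounds. Their central result [7, Theorem 8] is the chain
$$\ell_Q^{\rm cved}=\ell_Q^{\mathcal D}\ \ge\ \ell_Q^{\rm cvd}=\ell_Q^{\rm cop}=\ell_Q^{\rm conv}\tag{1}$$
for nonnegative $Q$, where the first two bounds depend on a triangle-free cycle. All five are defined below. The remaining bounds in their comparison are at most $\ell_Q^{\rm cop}$. For the difference-of-convex bound this was first shown by Anstreicher and Burer [3]; see [2] for related results on more general problems.

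The proof in [7] expresses the minimum of the convex part by Shor's relaxation and dualizes it. It then dualizes the search for the best splitting, separately for each family of splittings, and identifies the outcome with the dual of a copositive relaxation. It also uses a theorem of Tardella on minima along edges [15]. (Statement numbers and this description refer to the report [7]. We have not compared the text of the journal version [8].)

In this paper we remove all of these steps. The key observation is that the inequalities describing the edge-optimal part of a splitting are, after a change of one variable, already a copositivity certificate (Lemma 3). The convex part has a certificate as well (Lemma 2), so it suffices to add the two.

The other ingredients are known, and we prove them in full:

- Lemma 1 is a special case of the Motzkin–Straus theorem [11], proved by a classical argument for Mantel's theorem [1].
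- Lemma 2 is due to Gökmen and Yıldırım [10, Proposition 4], who studied exactness of the copositive bound and also gave an explicit decomposition. Another proof appears in [4].
- Moving a nonnegative diagonal into the semidefinite part is a device of [7, Lemma 3 and Theorem 4].

Sections 2 and 3 contain the whole proof of (1). Section 4 derives the other relations between the bounds, and Section 5 treats the clique number.

### 1.1 Notation and cones of matrices

Let $\mathcal M$ be the space of symmetric $n\times n$ matrices, $n\ge2$, with inner product $X\bullet Y=\operatorname{trace}(XY)$. We write $e^i$ for the unit vectors, $I$ for the identity and $E=ee^\top$. The cones $\mathcal P$ and $\mathcal N$ consist of the positive semidefinite and the entrywise nonnegative matrices in $\mathcal M$. The cone $\mathcal N_0$ consists of the matrices in $\mathcal N$ with zero diagonal.

A matrix $C$ is *copositive* if $\ell_C\ge0$. A matrix $W$ is *convex on $\Delta$* if $u^\top Wu\ge0$ whenever $e^\top u=0$.

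Throughout, $\mathcal H$ is a triangle-free graph on $\{1,\dots,n\}$ with adjacency matrix $A$, and
$$D=E-2A,\qquad \mathcal K_0=\mathcal P+\mathcal N,\qquad \mathcal K_{\mathcal H}=\mathcal K_0+\mathbb R_+D.$$
In [7, Theorem 8], $\mathcal H$ is the $n$-cycle, which is triangle-free for $n\ge4$.

## 2 Copositive bounds

The copositive bound [5] and its strengthening by the cut $D$ [7] are
$$\ell_Q^{\rm cop}=\sup\{\lambda:Q-\lambda E\in\mathcal K_0\},\qquad \ell_Q^{\mathcal D}=\sup\{\lambda:Q-\lambda E\in\mathcal K_{\mathcal H}\}.$$

**Lemma 1** *The matrix $D$ is copositive.*

**Proof.** Let $x\in\Delta$, and let $m=(Ax)_k$ be the largest coordinate of $Ax$. The set $U$ of neighbours of $k$ satisfies $\sum_{i\in U}x_i=m$. Since $\mathcal H$ is triangle-free, every edge has an endpoint outside $U$. Hence
$$\tfrac12x^\top Ax\le\sum_{i\notin U}x_i(Ax)_i\le(1-m)m\le\tfrac14,$$
and $x^\top Dx=1-2x^\top Ax\ge0$. □

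Thus every matrix in $\mathcal K_{\mathcal H}$ is copositive, and
$$\ell_Q^{\rm cop}\le\ell_Q^{\mathcal D}\le\ell_Q.\tag{2}$$

**Lemma 2** *If $W$ is convex on $\Delta$, then $W-\ell_WE\in\mathcal K_0$.*

**Proof.** Let $z$ minimize $x^\top Wx$ over $\Delta$, and put $u^i=e^i-z$ and $g_i=z^\top Wu^i$. The derivative of the objective at $z$ along the segment towards $e^i$ is $2g_i$, so $g_i\ge0$. Expanding $w_{ij}=(z+u^i)^\top W(z+u^j)$ gives
$$w_{ij}-\ell_W=(u^i)^\top Wu^j+(g_i+g_j).$$
The first terms on the right form a matrix in $\mathcal P$, because $e^\top u^i=0$ for all $i$. The second terms form a matrix in $\mathcal N$. □

## 3 Decomposition bounds

We recall three bounds from [7]. Each comes from splittings $Q=S+T$ with $S\in\mathcal P$.

The *convex underestimation bound* is
$$\ell_Q^{\rm conv}=\sup\{\ell_S: Q=S+T,\ S\in\mathcal P,\ T\in\mathcal N_0\}.$$

Call $T$ *vertex-optimal* if a smallest entry of $T$ lies on the diagonal. That entry then equals $\ell_T$, so $T-\ell_TE\in\mathcal N$. The *convex/vertex-optimal bound* is
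$$\ell_Q^{\rm cvd}=\sup\{\ell_S+\ell_T: Q=S+T,\ S\in\mathcal P,\ T\text{ vertex-optimal}\}.$$

Call a pair $(T,\tau)\in\mathcal M\times\mathbb R$ *admissible* if all diagonal entries of $T$ have a common value $d$, and
$$\tau\le d,\qquad \tau\le\tfrac12(d+t_{ij})\ \text{ on the edges of }\mathcal H,\qquad d\le t_{ij}\ \text{ on the non-edges}.\tag{3}$$
This is system (59) of [7], with $d=-\delta$. The *convex/edge-optimal bound* is
$$\ell_Q^{\rm cved}=\sup\{\ell_S+\tau: Q=S+T,\ S\in\mathcal P,\ (T,\tau)\text{ admissible}\}.\tag{4}$$
In [7] this bound is also written with $\ell_T$ in place of $\tau$ in the objective. Part (b) of the next lemma shows that the two versions agree.

**Lemma 3**

*(a) The pair $(T,\tau)$ is admissible if and only if $T-\tau E\in\mathbb R_+D+\mathcal N_0$.*

*(b) If $(T,\tau)$ is admissible, then $\tau\le\ell_T$, and $(T,\ell_T)$ is admissible.*

**Proof.** (a) Put $y=d-\tau$. The matrix $\tau E+yD$ has the entry $2\tau-d$ on the edges of $\mathcal H$ and the entry $d$ everywhere else. So admissibility says exactly that $y\ge0$ and $T-\tau E-yD\in\mathcal N_0$.

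(b) Part (a) and Lemma 1 give $\tau\le\ell_T$. The upper bounds on $\tau$ in (3) are the values of $x^\top Tx$ at the points $e^i$ and $\frac12(e^i+e^j)$ of $\Delta$. Hence $\ell_T$ obeys them too. □

We can now prove (1).

**Theorem 1** *For every triangle-free graph $\mathcal H$ and every $Q\in\mathcal M$,*
$$\ell_Q\ \ge\ \ell_Q^{\rm cved}=\ell_Q^{\mathcal D}\ \ge\ \ell_Q^{\rm cvd}=\ell_Q^{\rm cop}.$$
*If $Q\in\mathcal K_0$, in particular if $Q$ is nonnegative, then also $\ell_Q^{\rm conv}=\ell_Q^{\rm cop}$.*

**Proof.** By (2), only the three equalities need proof.

*From a splitting to a certificate.* Let $Q=S+T$ with $S$ convex on $\Delta$. We have $Q-(\ell_S+\tau)E=(S-\ell_SE)+(T-\tau E)$, so Lemma 2 gives
$$T-\tau E\in\mathcal K_0\ \Rightarrow\ \ell_S+\tau\le\ell_Q^{\rm cop},\qquad\quad T-\tau E\in\mathcal K_{\mathcal H}\ \Rightarrow\ \ell_S+\tau\le\ell_Q^{\mathcal D}.\tag{5}$$
The second implication and Lemma 3(a) yield $\ell_Q^{\rm cved}\le\ell_Q^{\mathcal D}$. The first yields $\ell_Q^{\rm cvd}\le\ell_Q^{\rm cop}$ with $\tau=\ell_T$, and $\ell_Q^{\rm conv}\le\ell_Q^{\rm cop}$ with $\tau=0$.

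*From a certificate to a splitting.* Let $Q-\lambda E\in\mathcal K_{\mathcal H}$. Moving the diagonal of the nonnegative summand into the semidefinite one, we can write
$$Q=P+(\lambda E+yD+N),\qquad P\in\mathcal P,\quad y\ge0,\quad N\in\mathcal N_0.\tag{6}$$
Let $T$ be the matrix in parentheses. By Lemma 3(a), $(T,\lambda)$ is admissible, so $\ell_Q^{\rm cved}\ge\ell_P+\lambda\ge\lambda$.

If $Q-\lambda E\in\mathcal K_0$, we can take $y=0$. Then $T$ is vertex-optimal with $\ell_T=\lambda$, so $\ell_Q^{\rm cvd}\ge\lambda$. If moreover $\lambda\ge0$, the splitting $Q=(P+\lambda E)+N$ gives $\ell_Q^{\rm conv}\ge\lambda$.

Now take suprema over $\lambda$. When $Q\in\mathcal K_0$, the value $\lambda=0$ is feasible, so the restriction $\lambda\ge0$ does not change the supremum. □

The hypothesis in the last assertion is necessary: for $Q\notin\mathcal K_0$, the set defining $\ell_Q^{\rm conv}$ is empty.

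## 4 Relations between bounds

We now obtain the rest of the comparison in [7, Section 8]. The Lagrangian bounds of [7, Section 3] are not part of that comparison.

### 4.1 Dominance

The closed-form bounds of [7] and [12] are
$$\ell_Q^0=\min_{i,j}q_{ij},\qquad \ell_Q^{\rm ref}=\ell_Q^0+\Big[\sum_i(q_{ii}-\ell_Q^0)^{-1}\Big]^{-1},\qquad \ell_Q^{\rm Ne}=\min_{i,j}\Big(q_{ij}+\frac{q_{ii}+q_{jj}}2\Big)-\max_kq_{kk},$$
with $1/0=\infty$ and $1/\infty=0$.

The difference-of-convex bound $\ell_Q^{\rm dcd}$ [3] is the supremum of $\ell_S+\ell_T$ over $Q=S+T$ with $S,-T\in\mathcal P$.

Nowak's bound [13] is $\ell_Q^{\rm No}=\ell_W$, where $W$ maximizes $E\bullet W$ among the matrices that are convex on $\Delta$ and satisfy $Q-W\in\mathcal N_0$.

**Theorem 2** *For every triangle-free $\mathcal H$ and every $Q\in\mathcal M$, we have $\ell_Q^{\rm Ne}\le\ell_Q^0\le\ell_Q^{\rm ref}$ and*
$$\max\{\ell_Q^{\rm ref},\ell_Q^{\rm dcd},\ell_Q^{\rm No}\}\le\ell_Q^{\rm cop}\le\ell_Q^{\rm cved}.$$

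**Proof.** The first two inequalities follow from the formulas, and the last from Theorem 1. For the other three we apply (5).

For $\ell_Q^{\rm ref}$, let $S$ be diagonal with $s_{ii}=q_{ii}-\ell_Q^0$, and take $\tau=\ell_Q^0$. Then $Q-S-\tau E\in\mathcal N$, and $\ell_S\ge(\sum_is_{ii}^{-1})^{-1}$ by the Cauchy–Schwarz inequality.

For $\ell_Q^{\rm dcd}$, note that $-T\in\mathcal P$ implies $2t_{ij}\ge t_{ii}+t_{jj}$. So $T$ is vertex-optimal, and we take $\tau=\ell_T$.

For $\ell_Q^{\rm No}$, take $S=W$ and $\tau=0$. □

Two variants of $\ell_Q^{\rm cvd}$ are also considered in [7, Theorems 6 and 7]. Below, $T_k$ denotes $T$ with row and column $k$ deleted.

**Proposition 1** *For every $Q\in\mathcal M$, index $k$ and vector $c\in\mathbb R^n$, both of the following equal $\ell_Q^{\rm cop}$:*

*(a) the supremum of $\ell_S+t_{kk}$ over $Q=S+T$ with $S\in\mathcal P$, $t_{kk}\le\min_jt_{kj}$ and $t_{kk}\le\ell^{\rm cop}_{T_k}$;*

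*(b) the supremum of $\ell_S+\ell_T$ over $Q=S+T$ with $S-ec^\top-ce^\top\in\mathcal P$ and $T-\ell_TE\in\mathcal N$.*

**Proof.** In (a), $T-\tau E\in\mathcal K_0$ for every $\tau<t_{kk}$. In (b), $S$ is convex on $\Delta$. So (5) bounds both suprema by $\ell_Q^{\rm cop}$.

Conversely, let $Q-\lambda E\in\mathcal K_0$ and take (6) with $y=0$. This splitting is feasible in (a) and has value at least $\lambda$. For (b), let $\varepsilon>0$, $\mu=c^\top c/\varepsilon$ and $S=P+\varepsilon I+\mu E$. Then
$$S-ec^\top-ce^\top=P+\varepsilon^{-1}(\varepsilon I-ce^\top)^\top(\varepsilon I-ce^\top)\in\mathcal P.$$
Moreover $\ell_S\ge\mu$, and $T=Q-S$ is vertex-optimal with $\ell_T=\lambda-\mu-\varepsilon$. The value is therefore at least $\lambda-\varepsilon$. □

### 4.2 Strict improvement

For the 5-cycle, strictness is shown in [7, Section 8.7]. Cuts from other graphs are studied in [6].

**Proposition 2** *If $\mathcal H$ is bipartite, then $\ell_Q^{\rm cved}=\ell_Q^{\rm cop}$ for all $Q$. If the triangle-free graph $\mathcal H$ is not bipartite, then $Q=E-A$ satisfies $\ell_Q^{\rm cop}<\frac12=\ell_Q^{\rm cved}=\ell_Q$.*

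**Proof.** If $s\in\{\pm1\}^n$ is a proper two-colouring of $\mathcal H$, then $D-ss^\top\in\mathcal N$. Hence $\mathcal K_{\mathcal H}=\mathcal K_0$, and Theorem 1 applies.

Otherwise $\mathcal H$ contains a cycle of odd length $k$. The least eigenvalue of that cycle is $-\gamma$, where $\gamma=2\cos(\pi/k)\in(0,2)$. Let $X$ have entries $1$ on the edges of the cycle, $\gamma$ at the diagonal positions of its vertices, and $0$ elsewhere. Then $X\in\mathcal P\cap\mathcal N$. So $Q-\lambda E\in\mathcal K_0$ implies
$$0\le(Q-\lambda E)\bullet X=k\gamma-\lambda k(\gamma+2),$$
which gives $\ell_Q^{\rm cop}\le\gamma/(\gamma+2)<\frac12$.

On the other hand, $Q-\frac12E=\frac12D$ gives $\ell_Q^{\mathcal D}\ge\frac12$, while $x^\top Qx=\frac12$ at $x=\frac12(e^i+e^j)$ for any edge $\{i,j\}$. Theorem 1 completes the proof. □

In particular, the cut of the $n$-cycle, $n\ge4$, improves on $\ell^{\rm cop}$ for some $Q$ exactly when $n$ is odd.

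### 4.3 Incomparability

For completeness we check by hand the three examples of [7]:
$$Q_1=\begin{bmatrix}1&-1&1\\-1&1&-1\\1&-1&1\end{bmatrix},\quad Q_2=\begin{bmatrix}0&1&0\\1&0&0\\0&0&0\end{bmatrix},\quad Q_3=\begin{bmatrix}-1&0&0\\0&-1&-1\\0&-1&1\end{bmatrix}.$$

| | $\ell^0$ | $\ell^{\rm ref}$ | $\ell^{\rm dcd}$ | $\ell^{\rm No}$ |
|---|---|---|---|---|
| $Q_1$ | $-1$ | $-1/3$ | $0$ | $0$ |
| $Q_2$ | $0$ | $0$ | $\le-1/8$ | $0$ |
| $Q_3$ | $-1$ | $-1$ | $-1$ | $\le-9/8$ |

The first two columns come from the formulas. The rest of the first row follows from $Q_1\in\mathcal P$ and $\ell_{Q_1}=0$.

For $Q_2$, a convex $W$ with zero diagonal has no positive entry, so Nowak's matrix is $W=0$. Next put $x=\frac14(1,1,2)^\top$ and $v=(1,1,-2)^\top$. Then $\operatorname{Diag}(x)-xx^\top-\frac1{16}vv^\top\in\mathcal P$. Hence, if $Q_2=S+T$ with $S,-T\in\mathcal P$,
$$\ell_S+\ell_T\le x^\top Sx-\sum_ix_is_{ii}\le-\tfrac1{16}v^\top Sv\le-\tfrac1{16}v^\top Q_2v=-\tfrac18.$$

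For $Q_3$, the choice $S=\operatorname{Diag}(0,0,2)$ gives $\ell^{\rm dcd}_{Q_3}=-1=\ell_{Q_3}$. Nowak's matrix minimizes $d_{12}+d_{13}+d_{23}$, where $d_{ij}=w_{ii}+w_{jj}-2w_{ij}$. The constraints give $d_{23}\ge2$. By convexity and the parallelogram law, $d_{12}+d_{13}\ge\frac12d_{23}$, with equality only if $d_{12}=d_{13}$. The values $d_{12}=d_{13}=\frac12$, $d_{23}=2$ are feasible, so they are the unique optimum. The resulting form takes the value $-\frac98$ at $\frac12(e^1+e^2)$.

Thus $\ell^{\rm dcd}$ and $\ell^{\rm No}$ are incomparable with each other, and each is incomparable with $\ell^0$ and with $\ell^{\rm ref}$. By Theorem 2, each of these four bounds is strictly below $\ell^{\rm cop}$ on some instance.

## 5 Bounding the clique number

Let $\mathcal G$ be a graph on $\{1,\dots,n\}$ with adjacency matrix $A_{\mathcal G}$ and clique number $\omega(\mathcal G)$. Let $\bar\theta'$ be Schrijver's number [14] of its complement. For $Q=E-A_{\mathcal G}$, two published identities translate our results into graph terms:
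$$\ell_Q=1/\omega(\mathcal G)\quad\text{(Motzkin and Straus [11])},\qquad \ell_Q^{\rm cop}=1/\bar\theta'\quad\text{(de Klerk and Pasechnik [9])}.$$
Taking reciprocals in Theorem 1 and Proposition 2 recovers the improvement of Schrijver's bound in [7, Theorem 10].

**Corollary 1** *For every graph $\mathcal G$ and every triangle-free graph $\mathcal H$ on the same vertices,*
$$\omega(\mathcal G)\le1/\ell^{\rm cved}_{E-A_{\mathcal G}}\le\bar\theta'.$$
*If $\mathcal G=\mathcal H$ is not bipartite, the first inequality is an equality and the second is strict.*
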